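# The minimum segment length for detecting changes in covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ratio matrices detect changes in covariance without knowledge of the covariance itself, but segmentation methods built on them need more observations in every segment than there are variables. We determine how short the segments can be. Consider $n$ independent observations of dimension $p\ge\log^3 n$, each a linear image of independent sub-Gaussian variables. At every change the log-eigenvalues of the ratio matrix have modulus at most $J=O(1)$. We must find all changes, away from the ends of the series, whose log-eigenvalues have Euclidean norm at least $\delta$, where $\delta^2\le(p-1)J^2$. When the dimension and the segment length are polynomially smaller than $n$, the shortest segment length that any method can handle has exact order
$$\frac{Jp}{\log(1+J\delta^2/\sqrt{\log n})}.$$
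When the denominator diverges, the sharp constant is $2-\delta^2/(pJ^2)$. The logarithm arises because neighbouring changes mask one another at an exponential rate. Consequently segments of order $p^{2/3}\log^{1/6}n$ can suffice, but no shorter order can. With no bound on $J$, and for changes of intermediate size, the threshold is $p/2$. One adaptive procedure attains all of these limits, and it controls false positives in finite samples for arbitrary independent data.

*Keywords:* changepoint, ratio matrices, minimum segment length, masking, minimax

## 1 Introduction

A camera pointed at a plot of soil records many pixels, and the correlation between them changes as the surface becomes wet or dries out. The analyst would like to use many pixels and also to resolve brief episodes. Ryan and Killick (2023) met this conflict when they increased the number of pixels from 10 to 30: their minimum segment length rose from 25 to 60 frames, and fewer changes were found. Their statistic compares two sample covariances through the eigenvalues of their ratio, which frees it from the unknown covariance. However, it requires every segment to be longer than the dimension $p$. They recommend $\max\{4p,30\}$ on the basis of simulations and list short segments as a limitation. This paper asks how much of that limitation belongs to the problem itself.

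Similar restrictions appear elsewhere. Dörnemann and Dette (2024) obtain the null limit of a likelihood ratio process when both segments are longer than $p$. For multiple changes, Wang, Yu and Rinaldo (2021) give minimax results in operator norm, relative to a global bound on the covariances, with spacing at least of order $p\log n$. Luo et al. (2026) extend this theory to dependent data and higher moments, with spacing at least of order $p$. Moen (2024) derives minimax testing rates for a single change in operator norm.

There are tests that use fewer than $p$ observations per sample. Cai and Ma (2013) find the Frobenius testing rate when the null covariance is known. Li and Chen (2012) treat two samples, with power that depends on the common covariance. Zhang, Hu and Bai (2017) and Koo, Cho and Lim (2019) give invariant tests that need only the two samples together to exceed $p$. None of these results covers a change whose two neighbouring segments together hold fewer than $p$ observations, with a guarantee that is uniform over the covariance. In that case the covariance must be learned across other changes.

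In this work we find the cost of doing so. Suppose that changes are at least $\ell$ apart, and that each alters the variance in any direction by a factor of at most $e^J$, with $J$ bounded. Under the assumptions and growth conditions of Sections 2 and 4, we prove the following for changes away from the ends of the series.

- The minimum segment length has the order stated in the abstract, and we obtain its sharp constant when $J\delta^2/\sqrt{\log n}\to\infty$ (Theorem 4.2).
- For changes with $\delta^2\le J\ell$, the detection boundary is $J\delta^2\asymp(e^{2Jp/\ell}-1)\sqrt{\log n}$ (Theorem 4.3).
- If the bound $J$ is removed and $\sqrt{\log n}\ll\delta^2\ll p$, the minimum segment length is $(1/2+o(1))p$ (Theorem 4.4).

The lower bounds apply to all estimators, invariant or not.

In Section 2, we introduce a ratio statistic that is defined on short segments. In Section 3, we study the inverse sample covariance of a window that contains many changes. In Section 4, we build a segmentation procedure and state the main theorems. All proofs are in the appendices.

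## 2 Two Sample Tests for Short Segments

Fix constants $\sigma\ge2$ and $J_0\ge1$, and write $L=\log n$. Positive constants $c,C$ may depend on $\sigma$, $J_0$ and other quantities described as fixed, and may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $s_j(\cdot)$ for the $j$th largest singular value.

**Assumption 2.1.** We observe $X_i=\Sigma_i^{1/2}Z_i\in\mathbb R^p$ for $1\le i\le n$, where each $\Sigma_i$ is positive definite. The $Z_i$ are independent and identically distributed. Their entries are independent, with mean 0, variance 1 and sub-Gaussian norm at most $\sigma$.

A changepoint is an index $\tau$ with $\Sigma_\tau\ne\Sigma_{\tau+1}$. Let $g_1(\tau)\ge\dots\ge g_p(\tau)$ be the moduli of the logarithms of the eigenvalues of $\Sigma_\tau^{-1}\Sigma_{\tau+1}$, and put $g_j=0$ for $j>p$.

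**Assumption 2.2.** Any two changepoints are at least $\ell$ apart, and $g_1(\tau)\le J$ at each of them. Here either $0<J\le J_0$ or $J=\infty$.

The size $\delta_\tau$ of a change is given by
$$\delta_\tau^2=\sum_{j=1}^p\min\{g_j(\tau),J_0\}^2 .$$
For $J\le J_0$ the truncation has no effect, and $\delta_\tau^2$ is within constant factors of the distance $\sum_j(1-\lambda_j)^2+(1-\lambda_j^{-1})^2$ that Ryan and Killick apply to the ratio eigenvalues $\lambda_j$. We assume nothing about the scale or conditioning of the $\Sigma_i$. A change is *interior* if $\ell+2p\le\tau\le n-\ell-2p$.

Our statistic uses three nested windows around a candidate $t$. The outer window supplies the matrix to be inverted, and it may contain many changes. The middle window estimates the direction of the change, and the inner window tests it.

Take positive integers $\omega=(t,h,b,u,k)$ with $h\le b$, $k\le p$ and $2b+u\le t\le n-2b-u$. Let $x_i$ consist of the first $k$ coordinates of $X_i$, and define
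$$D_i=x_{t+i}x_{t+i}^T-x_{t+1-i}x_{t+1-i}^T,\qquad \hat\Delta=\frac1b\sum_{i=b+1}^{2b}D_i,$$
$$S=\sum_{i=2b+1}^{2b+u}\left(x_{t+i}x_{t+i}^T+x_{t+1-i}x_{t+1-i}^T\right).$$
The test statistic is
$$V(\omega)=\frac{\sum_{i=1}^h\xi_i}{(\sum_{i=1}^h\xi_i^2)^{1/2}},\qquad \xi_i=\operatorname{tr}(S^{-1}\hat\Delta S^{-1}D_i).\tag{2.1}$$
We set $V=0$ if $S$ is singular or the denominator vanishes.

Learning a direction on one sample and studentising on another is the cross U-statistic idea of Kim and Ramdas (2024), and is related to the independent projections of Wang, Yu and Rinaldo (2021). The symmetry argument behind the next result is that of Efron (1969).

**Proposition 2.1.**

1. *$V(\omega)$ is unchanged if every $x_i$ is multiplied by the same invertible matrix.*
2. *Let $X_1,\dots,X_n$ be any independent random vectors. If $X_{t+1-h},\dots,X_{t+h}$ have a common law, then $\mathbb P(V(\omega)>y)\le e^{-y^2/2}$ for all $y>0$.*

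Changes in the two larger windows therefore cannot invalidate the test. They can reduce its power, and we now measure by how much.

## 3 Random Matrix Theory

In this section $J\le J_0$. Define
$$v=J/\ell,\qquad\theta=vp,\qquad m=\lceil\min(p,1/v)\rceil .$$
The covariance moves at speed at most $v$ on a logarithmic scale, so $\theta$ measures how far it can move during $p$ observations.

Fix a changepoint $\tau$, and multiply the data by the inverse of the lower triangular Cholesky factor of $(\Sigma_\tau+\Sigma_{\tau+1})/2$. By Proposition 2.1 this alters none of the statistics. The covariances before and after $\tau$ become $I-\Theta$ and $I+\Theta$, where
$$s_j(\Theta)=\tanh(g_j(\tau)/2).\tag{3.1}$$
Write $\Theta_k$ for the leading $k\times k$ block of $\Theta$.

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold, with $J\le J_0$ and $\min(p,\ell)\ge CL^2$. Let $t=\tau$ be an interior change, let $1\le k\le p$, and take $b=\lfloor\ell/2\rfloor$ and $u=\lceil k/2\rceil+m$. There is a deterministic $\lambda>0$ such that, with probability at least $1-n^{-8}$, the matrix $S$ is invertible and, in the coordinates above, $W=\lambda S^{-1}$ satisfies*
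$$W\preceq I,\qquad \operatorname{tr}W\le m,\qquad \operatorname{tr}(W\Theta_kW\Theta_k)\ge c\,e^{-2vk}\sum_{j\le m}s_j(\Theta_k)^2 .$$

The first two bounds control the noise in (2.1), and the third controls the signal. The choice of $k$ involves a trade. Discarding coordinates loses part of the change, but it shortens the outer window and so reduces the exponential factor. Optimising over $k$ leads to the *effective size*
$$a_\tau=\max_{0\le i<p}\;e^{-v(2p-i)}\sum_{j=i+1}^{i+m}g_j(\tau)^2.\tag{3.2}$$

The exponential loss cannot be avoided, for the following informal reason. Suppose that the variances of most coordinates peak at $\tau$ and fall at each neighbouring change, while the remaining coordinates do the opposite. Suppose also that the second group depends on the first through unknown regression coefficients. These coefficients can then absorb almost any behaviour of the second group near $\tau$, while barely affecting the fit elsewhere. Lemmas A.3 and A.5 make this precise.

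## 4 Practical Considerations

To segment a series we need a threshold, a way of handling several changes, and an understanding of which segment lengths can be resolved.

### 4.1 Threshold for Reporting a Change

There are at most $n^4p$ choices of $\omega$. For a significance level $\alpha$, we reject when
$$V(\omega)>\sqrt{2\log(n^4p/\alpha)}.\tag{4.1}$$
A rejection points to the interval $\{t-h+1,\dots,t+h-1\}$, which has *centre* $t$ and *radius* $h$.

### 4.2 Multiple Changepoints

We give priority to short intervals, as in Baranowski, Chen and Fryzlewicz (2019) and Fryzlewicz (2024).

> **Algorithm 1.**
> 1. Collect the intervals of all $\omega$ that satisfy (4.1).
> 2. Visit them in order of increasing radius, and retain each one that is disjoint from those already retained.
> 3. Output the retained intervals.

The algorithm runs in polynomial time, and its only input besides the data is $\alpha$.

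**Theorem 4.1.**

1. *For any independent $X_1,\dots,X_n$, with probability at least $1-\alpha$, every retained interval contains an index $\tau$ at which the laws of $X_\tau$ and $X_{\tau+1}$ differ.*
2. *Suppose Assumptions 2.1 and 2.2 hold, with $J\le J_0$, $\min(p,\ell)\ge CL^2$ and $\alpha\ge1/n$. With probability at least $1-\alpha-1/n$, the conclusion of part 1 holds and every interior change with*
$$\ell a_\tau\ge Cm\sqrt L\tag{4.2}$$
*lies in a retained interval of radius at most*
$$h_\tau=\left\lceil C_1\left(L^2+\frac L{a_\tau}+\frac{Lm^2}{\ell a_\tau^2}\right)\right\rceil\le\frac\ell4,$$
*where $C_1$ is a constant.*

### 4.3 Minimum Segment Length

Following Verzelen et al. (2023) and Pilliat, Carpentier and Verzelen (2023), we allow small changes to be present and ask that the large ones be found. A set of estimated changepoints is *correct* if its elements can be matched to distinct true changepoints, each within distance $\ell/4$, so that every interior change with $\delta_\tau\ge\delta$ is matched.

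The *minimum segment length* $\ell^*=\ell^*(n,p,J,\delta)$ is the smallest $\ell$ for which some estimator is correct with probability at least $3/4$ under every law satisfying Assumptions 2.1 and 2.2. The estimator may know $\ell$, $J$ and $\delta$. An estimator that succeeds for one value of $\ell$ also succeeds for all larger values.

All upper bounds below are attained by Algorithm 1 with $\alpha=1/n$, reporting the centres of the retained intervals of radius at most $\ell/4$. Limits are taken as $n\to\infty$, the parameters may depend on $n$, and $c_0>0$ is fixed. For finite $J$, put
$$\kappa=\frac{J\delta^2}{\sqrt L},\qquad\rho=\frac{\delta^2}{pJ^2},\qquad\ell_0=\frac{Jp}{\log(1+\kappa)} .$$
No change has $\delta_\tau^2>pJ^2$, so $\rho$ compares $\delta^2$ with its largest possible value.

**Theorem 4.2.** *Let $J\le J_0$, $0<\delta^2\le(p-1)J^2$, $p\ge L^3$ and $p+\ell_0\le n^{1-c_0}$.*

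1. *For all large $n$, we have $c\,\ell_0\le\ell^*\le C\ell_0$.*
2. *If $\kappa\to\infty$, then*
$$\ell^*=(1+o(1))\,\frac{(2-\rho)Jp}{\log\kappa}.$$

*If $\log\kappa/\log L\to\infty$, then part 2 also holds with $n\ge6p$ in place of $p+\ell_0\le n^{1-c_0}$.*

The last statement covers series whose length is proportional to the dimension. For example, let $J$ and $\rho\in(0,1)$ be fixed, and let $6p\le n\le p^{C}$. Then
$$\ell^*\sim(2-\rho)Jp/\log p.$$
Segments much shorter than $p$ can be resolved. Moreover, doubling both $J$ and $\delta$ doubles the required length, because the changes then hide each other more effectively.

There is therefore a best size for the changes. Put $x=J^3p/\sqrt L$. Since $\kappa\le x$,
$$\ell_0\ge p^{2/3}L^{1/6}\,\frac{x^{1/3}}{\log(1+x)}\ge c\,p^{2/3}L^{1/6},$$
and this order is attained when $x=1$ and $\rho=1/2$. Over the range of Theorem 4.2, the smallest possible order of $\ell^*$ is thus $p^{2/3}\log^{1/6}n$.

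The next result identifies the masking factor up to a constant.

**Theorem 4.3.** *Let $J\le J_0$, $\min(p,\ell)/L^2\to\infty$, $p+\ell\le n^{1-c_0}$ and $0<\delta^2\le\min\{(p-1)J^2,J\ell\}$. If*
$$J\delta^2\ge C\,(e^{2Jp/\ell}-1)\sqrt{\log n},$$
*then Algorithm 1 is correct with probability tending to one, uniformly over the model. If*
$$J\delta^2\le c\,(e^{2Jp/\ell}-1)\sqrt{\log n},$$
*then the worst case probability that any estimator is correct is at most $1/2+o(1)$.*

For $Jp\le\ell$, this boundary is $\ell\delta^2\asymp p\sqrt{\log n}$. That is the rate of Cai and Ma (2013) for a known covariance, with a factor for the unknown location. Beyond this point, the unknown covariance costs a further factor of order $e^{2\theta}/\theta$.

Finally we remove the bound on the changes.

**Theorem 4.4.** *Let $J=\infty$, $p\ge L^3$, $n\ge6p$, $\delta^2/\sqrt L\to\infty$ and $\delta^2=o(p)$. Then $\ell^*=(1/2+o(1))\,p$.*

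## 5 Conclusion

We have determined the shortest segments that can be resolved when the covariance is unknown. Segments longer than the dimension are not necessary. With arbitrary changes, two adjacent segments must together contain about $p$ observations. With bounded changes, information can be carried across changepoints, at a cost that is exponential in the distance the covariance can travel during $p$ observations.

The results have limitations. The lower bounds are worst case statements and use badly conditioned covariances. The power results need independent observations with sub-Gaussian innovations, and they exclude changes near the ends of the series. We do not claim that the radius $h_\tau$ is optimal. We have also not tuned the algorithm or assessed it by simulation, and its exhaustive search is likely to be slow and conservative in small samples.

## A Auxiliary Results

We call an event *likely* if it fails with probability at most $n^{-10}$. We use two standard tools.

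The first is the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $Z$ has independent entries as in Assumption 2.1, then with probability at least $1-2e^{-y}$,
$$|Z^TQZ-\operatorname{tr}Q|\le C(\sqrt y\,\|Q\|_F+y\|Q\|).$$

The second concerns a standard Gaussian $q'\times q$ matrix $G$ and a fixed matrix $D$ (Gordon, 1985; Davidson and Szarek, 2001). Each of the bounds
$$\|DG\|\le\|D\|_F+\|D\|(\sqrt q+y),\qquad s_{q'}(G)\ge\sqrt q-\sqrt{q'}-y\quad(q'\le q)\tag{A.1}$$
holds with probability at least $1-e^{-y^2/2}$.

### A.1 Results for the upper bounds

**Lemma A.1.** *Let $x_i=B_iZ_i$ for $i\le N$, with $B_iB_i^T\preceq\beta_iI$, and put $\beta=\max_i\beta_i$ and $H=\sum_ix_ix_i^T$. Each of the following holds with probability at least $1-2e^{-y}$.*

1. *For all unit vectors $w$ in a fixed subspace of dimension $d$,*
$$|w^T(H-\mathbb EH)w|\le C\Big\{\Big((d+y)\sum\nolimits_i\beta_i^2\Big)^{1/2}+(d+y)\beta\Big\}.$$
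2. *For a fixed matrix $B$, we have $\|BHB^T\|\le C\beta\{\|B\|_F^2+(N+y)\|B\|^2\}$.*

*Proof.* For part 1, apply the Hanson–Wright inequality to $w^THw$ on a $1/4$-net of size $9^d$.

For part 2, fix a unit vector $w\in\mathbb R^N$. Then $\sum_iw_iBx_i=MZ$, where $Z$ stacks the $Z_i$ and $MM^T\preceq\beta BB^T$. Hence $|MZ|^2\le C\beta(\|B\|_F^2+y\|B\|^2)$ with probability at least $1-2e^{-y}$. Take a union bound over a $1/2$-net of size $5^N$. ∎

**Lemma A.2.** *Under Assumption 2.1, suppose that the $2b$ vectors $x_i$ to the left and right of $t$ have covariances $I-\Theta_k$ and $I+\Theta_k$ respectively. Condition on the outer window. Suppose that a positive multiple $W$ of $S^{-1}$ satisfies $W\preceq I$, $\operatorname{tr}W\le m$ and $\gamma:=\operatorname{tr}(W\Theta_kW\Theta_k)>0$. Here $m\ge L$, and either $2b\le J_0m$ or $k\le m$. If $C_2$ is a large enough constant and*
$$b\ge h\ge C_2\left(L^2+\frac L\gamma+\frac{Lm^2}{b\gamma^2}\right),$$
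*then $V>4\sqrt L$ with probability at least $1-n^{-8}$.*

*Proof.* Rescaling does not affect $V$, so we may take $\xi_i=\operatorname{tr}(GD_i)$ with $G=W\hat\Delta W$. Given $G$, the $\xi_i$ are independent with mean $\mu=2\operatorname{tr}(\hat\Delta W\Theta_kW)$.

We have $\mathbb E\mu=4\gamma$ and $\|W\Theta_kW\|_F\le\sqrt\gamma$. By the Hanson–Wright inequality it is likely that $|\mu-4\gamma|\le C\sqrt{\gamma L/b}$, and then $\mu\ge2\gamma$.

Next we bound $\|G\|_F$. Suppose first that $2b\le J_0m$. The matrix $bG$ is a difference of two matrices of rank at most $b$. By part 2 of Lemma A.1, each is likely to have norm at most $Cm$, and then $\|G\|_F\le Cm/\sqrt b$. Otherwise $k\le m<2b$, and by part 1 it is likely that $\|\hat\Delta-2\Theta_k\|\le C\sqrt{m/b}$. In both cases,
$$\|G\|_F\le C(\sqrt\gamma+m/\sqrt b).$$

Condition on such a $G$. By the Hanson–Wright inequality, there is $\nu\le C(\sqrt\gamma+m/\sqrt b)$ such that $\zeta_i=(\xi_i-\mu)/\nu$ satisfies $\mathbb Ee^{|\zeta_i|}\le2$. The hypothesis gives $h\mu^2\ge cC_2L\nu^2$. By Bernstein's inequality it is therefore likely that $\sum_i\xi_i\ge h\mu/2$.

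It is also likely that $\max_i|\zeta_i|\le12L$. Moreover,
$$\mathbb E\exp\left\{\frac{\zeta_i^2\,\mathbf 1(|\zeta_i|\le12L)}{24L}\right\}\le1+\frac{\mathbb E\zeta_i^2e^{|\zeta_i|/2}}{24L}\le1+\frac CL .$$
By Markov's inequality, the sum of the truncated squares is likely to be at most $C(h+L^2)\le Ch$. On all these events,
$$V^2\ge \frac{c\,h\mu^2}{\mu^2+\nu^2}\ge cC_2L>16L.\qquad∎$$

### A.2 Results for the lower bounds

In this subsection $k$ indexes blocks of coordinates. Let $\mathbf Y=(\mathbf Y_0,\dots,\mathbf Y_K)$ be an $N\times p$ matrix split into blocks of consecutive columns. Its first $2\ell$ rows are called *central*. They form a matrix $Y^c$ with an arbitrary law, and $P$ denotes the $N\times N$ diagonal projection onto them.

The other entries are centred Gaussians, independent of each other and of $Y^c$, with variance $\Lambda_k(s)$ in row $s$ of block $k$. Put $\Lambda_k(s)=1$ for $s\le2\ell$, and regard $\Lambda_k$ as an $N\times N$ diagonal matrix. Define
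$$\mathbf X_0=\mathbf Y_0,\qquad\mathbf X_k=\mathbf Y_k+\mathbf X_{<k}E_k,\qquad\Omega_k=\Lambda_k+R_k^2\,\mathbf X_{<k}\mathbf X_{<k}^T,\tag{A.2}$$
where the $E_k$ have independent $N(0,R_k^2)$ entries and are independent of $\mathbf Y$.

Gao and Wang (2022) study the loss of information caused by unknown regression coefficients in a two sample problem. The next lemma converts a loss of this kind into added noise.

**Lemma A.3.** *Let $\mathcal E=\operatorname{diag}(\epsilon_1,\dots,\epsilon_p)$ with $0<\epsilon_j\le1$. Let $\mathcal G$ be the event that $\Omega_k\succeq\epsilon_j^{-1}P$ whenever column $j$ belongs to block $k$. Put*
$$\tilde Y=Y^c\mathcal E^{1/2}+\Xi(I-\mathcal E)^{1/2},$$
*where $\Xi$ is an independent standard Gaussian matrix. There is a randomised map, not depending on the law of $Y^c$, whose output on $\tilde Y$ has the law of the variable equal to $\mathbf X$ on $\mathcal G$ and to a failure symbol otherwise.*

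*Proof.* Given $Y^c$ and $\mathbf X_{<k}$, the columns of $\mathbf X_k$ are independent Gaussians with covariance $\Omega_k-P$. The mean of each is the corresponding column of $Y^c$, padded with zeros.

The map generates the blocks in order. At block $k$ it computes $\Omega_k$ from the earlier blocks, and fails if a required inequality is violated. Otherwise, for each column $j$ of the block, it pads column $j$ of $\epsilon_j^{-1/2}\tilde Y$ with zeros and adds independent $N(0,\Omega_k-\epsilon_j^{-1}P)$ noise.

Column $j$ of $\Xi$ has not been used before. Hence, given $Y^c$ and the earlier blocks, the new columns are independent Gaussians with the correct means and with covariance
$$(\epsilon_j^{-1}-1)P+\Omega_k-\epsilon_j^{-1}P=\Omega_k-P.\qquad∎$$

**Lemma A.4.** *Up to a fixed permutation of coordinates, let $\tilde\Theta$ be a direct sum of a zero matrix and blocks*
$$\sqrt{z_i}\begin{pmatrix}0&O_i\\O_i^T&0\end{pmatrix},$$
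*where the $O_i$ are independent Haar orthogonal matrices and $z_i\le\tanh^2(J_0/2)$. Given $\tilde\Theta$, draw $\ell$ independent vectors from each of $N(0,I-\tilde\Theta)$ and $N(0,I+\tilde\Theta)$. The $\chi^2$ divergence of their marginal law from the standard Gaussian law satisfies*
$$1+\chi^2\le\exp\Big(C\ell^2\sum\nolimits_iz_i^2\Big).$$

*Proof.* For symmetric $A,B$ of norm less than one, the likelihood ratios of $N(0,I+A)$ and $N(0,I+B)$ with respect to $N(0,I)$ have inner product $\det(I-AB)^{-1/2}$. A product of independent Haar matrices is Haar, so
$$1+\chi^2=\prod\nolimits_i\mathbb E\det(I-z_iO_i)^{-2\ell}.$$

By Molien's formula, the coefficient of $z^j$ in $\mathbb E\det(I-zO)^{-2\ell}$ is the dimension of the space of orthogonally invariant homogeneous polynomials of degree $j$ in $2\ell$ vectors. By the first fundamental theorem for the orthogonal group (Weyl, 1939), these invariants are generated by the $\ell(2\ell+1)$ inner products. The expectation is therefore at most $(1-z^2)^{-\ell(2\ell+1)}$. ∎

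We now choose the variances. For $K\ge1$ and integers $0=n_0<\dots<n_K\le p$, set
$$\phi_k(s)=-s+2\min(s,n_k)+\frac{2k}K(s-n_K)_+,\qquad\Lambda_k(s)=e^{v\phi_k(\bar s)/2},\tag{A.3}$$
where $\bar s=2\ell(\lceil s/(2\ell)\rceil-2)_+$.

Each $\phi_k$ is 1-Lipschitz and vanishes at zero. Thus $\Lambda_k$ equals 1 on the first $4\ell$ rows, is constant on consecutive groups of $2\ell$ rows, and changes by a factor of at most $e^J$ between groups. Since $0\le s-\bar s\le4\ell$, replacing $\bar s$ by $s$ changes $\Lambda_k(s)$ by a factor of at most $e^{2J_0}$.

**Lemma A.5.** *Let $J\le J_0$ and $N\ge p$, and let $Y^c$ be standard Gaussian. Consider either of the following designs.*

*(a) $K\ge3$ is fixed, blocks $0,\dots,K-1$ have $q=\lfloor p/(K+1)\rfloor$ columns each, $w=\lfloor q/K\rfloor$, and $n_k=k(q-2w)$.*

*(b) $K=1$, $n_1=p$, and block 1 has $2\lceil1/(2v)\rceil$ columns.*

*If $\theta$ exceeds a constant depending on $K$, then with probability at least $1-C_Ke^{-c_K\min(p,\ell)}$,*
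$$|Pf|\le C_K\left(|\mathbf Y_{<k}^Tf|+e^{-vn_k/2}|\Lambda_k^{1/2}f|\right)\quad\text{for all }f\in\mathbb R^N,\ 1\le k\le K.\tag{A.4}$$

*Proof.* Write $\mathbf Y_k=\Lambda_k^{1/2}G_k$, where $G_k$ is standard Gaussian. Note that $p\ge\theta/J_0$ is large.

*Design (a).* Put $\pi_k=e^{-vn_k}\Lambda_k$ and $F_k=|\pi_k^{1/2}f|$. Up to constant factors,
$$\pi_k(s)\asymp\exp\{-vs/2-v(n_k-s)_++v(k/K)(s-n_K)_+\}.$$
Fix $k<K$ and split the rows into three sets.

- On $I_1=\{s\le n_k-w\}$ we have $\pi_k\le Ce^{-vw}\pi_0$. By (A.1), these rows of $G_k$ form a matrix of norm at most $C\sqrt p$.
- The set $I_2=\{n_k-w<s\le n_{k+1}\}$ has at most $q-w$ elements. By (A.1), these rows of $G_k$ have smallest singular value at least $c_K\sqrt p$.
- On $I_3=\{s>n_{k+1}\}$ we have $\pi_k/\pi_{k+1}\le Ce^{-v(s-n_K)_+/K}$, and these ratios sum to at most $C_Kp$. By (A.1), these rows of $(\pi_k/\pi_{k+1})^{1/2}G_k$ form a matrix of norm at most $C_K\sqrt p$.

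These bounds hold for all $k<K$ with the stated probability. Let $x=\pi_k^{1/2}f$, so that $|G_k^Tx|\le|\mathbf Y_k^Tf|$. Isolating the contribution of $I_2$ gives
$$c_K\sqrt p\,|x_{I_2}|\le|\mathbf Y_k^Tf|+C_K\sqrt p\,(e^{-vw/2}F_0+F_{k+1}).$$
Also $|x_{I_1}|\le Ce^{-vw/2}F_0$ and $|x_{I_3}|\le CF_{k+1}$. Therefore
$$F_k\le C_K(|\mathbf Y_k^Tf|+e^{-vw/2}F_0+F_{k+1}).$$
Iterating gives, for each $1\le k\le K$,
$$F_0\le C_K(|\mathbf Y_{<k}^Tf|+e^{-vw/2}F_0+F_k).$$
Since $vw\ge c_K\theta$, the middle term can be absorbed on the left when $\theta$ is large. Finally, $|Pf|\le F_0$.

*Design (b).* Let $q$ be the number of columns in block 0, and put $d=\lceil8\ell+1/v\rceil$. Then $v(q-d)\ge\theta-C$, so $q-d\ge2\ell$ for large $\theta$.

Choose a $q\times d$ matrix $Q$ with orthonormal columns in the kernel of rows $2\ell<s\le q-d$ of $G_0$, as a function of those rows alone. The remaining rows of $G_0Q$ are independent standard Gaussian vectors. By (A.1), its central rows have smallest singular value at least $\sqrt d/4$.

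Let $D$ equal $(\Lambda_0/\Lambda_1)^{1/2}$ on rows $s>q-d$, and zero elsewhere. Here $\phi_0(s)=-s$ and $\phi_1(s)=s$, so $\|D\|\le Ce^{-\theta/2}$ and $\|D\|_F\le C\sqrt d\,e^{-\theta/2}$. By (A.1), $\|DG_0Q\|\le C\sqrt d\,e^{-\theta/2}$. Both uses of (A.1) fail with probability at most $e^{-cd}$. Now (A.4) follows from the identity
$$Q^T\mathbf Y_0^Tf=(G_0Q)^TPf+(DG_0Q)^T\Lambda_1^{1/2}f.\qquad∎$$

## B Proof of Main Results

### B.1 Upper bounds

**Proof of Proposition 2.1.** Replacing $x_i$ by $Bx_i$ conjugates $S^{-1}\hat\Delta S^{-1}D_i$ by $B^{-T}$, which preserves the trace.

For part 2, condition on the observations outside the inner window. The $\xi_i$ are then independent. They are also symmetric, because exchanging $X_{t+i}$ and $X_{t+1-i}$ reverses the sign of $\xi_i$. Condition further on the $|\xi_i|$ and apply Hoeffding's inequality. ∎

**Proof of Theorem 3.1.** Label the $2u$ vectors in $S$ by $s$. If $x_s$ is $x_{\tau+i}$ or $x_{\tau+1-i}$, then Assumption 2.2 places its covariance between $\beta_s^{-1}I$ and $\beta_sI$, where $\beta_s=e^{J+vi}$. Since $vm\le C$ and $\min(u,1+1/v)\le2m$,
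$$\max\nolimits_s\beta_s\le Ce^{vk/2},\qquad\sum\nolimits_s\beta_s\le Cme^{vk/2}.\tag{B.1}$$

Write $S=S_1+S_2$, where $S_1$ uses the $m$ vectors nearest to $\tau$. These have $\beta_s\le C$. The matrix $S_2$ uses the other $N'\ge k+m$ vectors. For a small constant $\zeta>0$, put
$$\lambda=\frac{\zeta m^2}{4\sum_s\beta_s},\qquad A=\lambda(S_2+\lambda I)^{-1}.$$
Then $c\zeta me^{-vk/2}\le\lambda\le\zeta m$.

*Step 1: $\operatorname{tr}A\le\zeta m$.* Let $A_s$ be defined like $A$, with $x_s$ left out, so that $A\preceq A_s\preceq I$. The usual leave-one-out identity (Silverstein and Bai, 1995) gives
$$\sum_s\frac1{1+x_s^TA_sx_s/\lambda}=N'-k+\operatorname{tr}A\ge m,\tag{B.2}$$
where the sum is over the vectors in $S_2$.

Given $A_s$, we can write $\beta_sx_s^TA_sx_s=Z^TQZ$, where the ordered eigenvalues of $Q$ are at least those of $A_s$. Hence there is a matrix $0\preceq Q'\preceq Q$ with the same nonzero eigenvalues as $A_s$. Applying the Hanson–Wright inequality to $Q'$ shows that the implication
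$$\operatorname{tr}A_s\ge\zeta m\quad\Longrightarrow\quad x_s^TA_sx_s\ge\zeta m/(2\beta_s)$$
fails with probability at most $2e^{-c\zeta m}$. Suppose it holds for every $s$. If $\operatorname{tr}A>\zeta m$, then the left side of (B.2) is at most $2\lambda\sum_s\beta_s/(\zeta m)\le m/2$, a contradiction.

*Step 2: $S\succeq\lambda I$.* Condition on $S_2$. Let $\Pi$ project onto the eigenvectors of $A$ with eigenvalue above $\sqrt\zeta$, and put $B=(I-\Pi)A^{1/2}$. The rank of $\Pi$ is at most $\sqrt\zeta m$, while $\|B\|^2\le\sqrt\zeta$ and $\|B\|_F^2\le\zeta m$. For small $\zeta$, Lemma A.1 shows that it is likely that
$$\Pi S_1\Pi\succeq cm\Pi,\qquad\|BS_1B\|\le C\sqrt\zeta\,m,$$
with $c$ and $C$ independent of $\zeta$.

Let $w$ be a unit vector with $w^TS_2w\le\lambda$. Then $w=A^{1/2}y$ with $|y|^2\le2$, and $(I-\Pi)w=By$. For small $\zeta$,
$$|S_1^{1/2}w|\ge\{cm(1-2\sqrt\zeta)\}^{1/2}-C\zeta^{1/4}\sqrt m\ge\sqrt{\zeta m}\ge\sqrt\lambda .$$
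Thus $S\succeq\lambda I$, that is, $W\preceq I$. It follows that $W\preceq2\lambda(S+\lambda I)^{-1}\preceq2A$, and so $\operatorname{tr}W\le m$.

*Step 3: the signal.* Let $\Gamma$ be the spectral truncation of $\Theta_k$ to its $\min(m,k)$ eigenvalues of largest modulus, and let $\Pi'$ project onto its range. By Lemma A.1 and (B.1), it is likely that $\|\Pi'S\Pi'\|\le Cme^{vk/2}$. Then $\|\Pi'W^{-1}\Pi'\|\le Ce^{vk}$. By the Cauchy–Schwarz inequality,
$$\|\Gamma\|_F^2=\operatorname{tr}(\Theta_k\Gamma)\le\|W^{1/2}\Theta_kW^{1/2}\|_F\,\|W^{-1/2}\Gamma W^{-1/2}\|_F\le\|W^{1/2}\Theta_kW^{1/2}\|_F\cdot Ce^{vk}\|\Gamma\|_F .$$
This is the third bound. Since $m\ge CL^2$, the failure probabilities sum to at most $n^{-8}$. ∎

**Proof of Theorem 4.1.** Part 1 follows from Proposition 2.1 and a union bound.

For part 2, fix an interior change satisfying (4.2). Let $i$ attain the maximum in (3.2), and take $k=p-\lfloor i/2\rfloor$. Padding $\Theta_k$ with zeros gives a matrix that differs from $\Theta$ by rank at most $i$. Hence $s_j(\Theta_k)\ge s_{j+i}(\Theta)$. By (3.1) and Theorem 3.1,
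$$\operatorname{tr}(W\Theta_kW\Theta_k)\ge ca_\tau.$$

If $m<p$ then $2b\le J_0m$, and otherwise $k\le m$. Choose $C_1$ large enough for Lemma A.2. Then choose $C$ large enough that (4.2) and $\min(p,\ell)\ge CL^2$ give $h_\tau\le\ell/4$. The threshold in (4.1) is below $4\sqrt L$, so the interval with centre $\tau$ and radius $h_\tau$ is collected. By a union bound, this holds for all such $\tau$ with probability at least $1-1/n$.

Some retained interval of radius at most $h_\tau$ meets this interval. All its points are within $3h_\tau<\ell$ of $\tau$. On the event in part 1 it contains a changepoint, which must be $\tau$. ∎

We next express (4.2) in terms of $\delta$. Suppose that $\delta_\tau\ge\delta$, and put $i_0=\lfloor(\rho p-m)_+\rfloor$. Since every $g_j\le J$,
$$\sum\nolimits_{j>i_0}g_j^2\ge J^2\min(\rho p,m).$$
Split this sum into consecutive groups of $m$ terms, and bound each group using (3.2). Either there is only one group, or $vm\ge1$ and the bounds decrease geometrically. So the sum is at most $2a_\tau e^{v(2p-i_0)}$. As $i_0\ge\rho p-m-1$,
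$$a_\tau\ge cJ^2\min(\rho p,m)\,e^{-(2-\rho)\theta}.$$

Now use the inequalities
$$\min(\rho p,m)\ge\rho m,\qquad\min(\rho p,m)e^{\rho\theta}\ge\rho p,\qquad m/\ell\le2\min(\theta,1)/J.$$
They show that (4.2) holds if
$$\kappa\ge C\theta e^{(2-\rho)\theta}\qquad\text{or}\qquad\kappa\ge C(e^{2\theta}-1).\tag{B.3}$$
The retained intervals are disjoint. Hence, under (B.3) and $\min(p,\ell)\ge CL^2$, the centres of those with radius at most $\ell/4$ are correct with probability at least $1-2/n$.

### B.2 Lower bounds

**Proposition B.1.** *Let $J\le J_0$, $0<\delta^2\le(p-1)J^2$, $\min(p,\ell)/L^2\to\infty$ and $p+\ell\le n^{1-c_0}$. Even for Gaussian data, the worst case probability that any estimator is correct is at most $1/2+o(1)$ in each of the following cases.*

1. *$\kappa\le c\theta$.*
2. *$\theta\ge\theta_0$, $\delta^2\le J\ell$ and $\kappa\le ce^{2\theta}$.*
3. *$\eta\in(0,1)$ is fixed, $\theta\ge\theta_0(\eta)$ and $\kappa\le e^{(2-\rho-\eta)\theta}$.*

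*Here $\theta_0$ and $\theta_0(\eta)$ are large constants. If $\theta/\log L\to\infty$, then case 3 also holds with $n\ge6p$ in place of $p+\ell\le n^{1-c_0}$.*

*Proof.* We describe the construction for cases 2 and 3, and treat case 1 in Step 5.

*Step 1: the background.* A *stretch* consists of $N$ consecutive observations with centre $t$, where $N$ is the smallest multiple of $2\ell$ exceeding $C_3pL$ and $C_3$ is a large constant depending on $K$. The observations at times $t+1-i$ and $t+i$ are rows $2i-1$ and $2i$ of the matrix $\mathbf X$ in (A.2). We use the variances (A.3) and take $R_k=(n^2e^\theta)^k$.

Let $\Lambda_*$ be the diagonal $p\times p$ covariance of the last row of $\mathbf Y$. We place $M=\lfloor n/(N+\ell)\rfloor\ge n^{c_0/2}$ independent stretches in the series, each followed by $\ell$ observations from $N(0,\Lambda_*)$. Any remaining observations also have this law. All the centres are interior.

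Within a stretch, $\mathbf X=\mathbf Y(I-E)^{-1}$, where $E$ is the strictly block upper triangular matrix formed from the $E_k$. Given $E$, the ratio eigenvalues within the stretch are therefore those of $\mathbf Y$.

With probability $1-o(1)$, we have $\|E_k\|\le nR_k$ for every $k$ and every stretch. On this event, (A.3) gives
$$\|\Lambda_*^{1/2}E\Lambda_*^{-1/2}\|\le\|E\|_F\,e^{-v(N-4\ell-p)/(2K)}\le\min(J,1)/4$$
for large $C_3$. Here we used $\|E\|_F\le e^{C_K(L+\theta)}$, $vN\ge C_3\theta L$ and $J\ge1/p$. Hence the changes at the ends of each stretch also have $g_1\le J$.

*Step 2: the hypotheses.* Under $H_0$, the central rows of $\mathbf Y$ are standard Gaussian in every stretch. There is then no change at distance less than $2\ell$ from a centre.

Under $H_1$, one stretch is chosen uniformly at random. Its central rows have covariance $I-\Theta$ to the left of the centre and $I+\Theta$ to the right.

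To define $\Theta$, take an even $r\le p$ with $\delta^2\le rJ^2$, and put $\beta=\tanh(\delta/(2\sqrt r))$. Divide the last $r$ coordinates into pairs of sets, the two sets in a pair having equal size. On each pair, let $\Theta$ have the form in Lemma A.4 with $\beta$ in place of $\sqrt{z_i}$. Let $\Theta$ vanish elsewhere.

The change at the centre has size $\delta$ and $g_1=\delta/\sqrt r\le J$. The two changes at distance $\ell$ have smaller $g_1$. All changes occur at multiples of $\ell$. So, apart from an event of probability $o(1)$, both hypotheses are mixtures of laws satisfying Assumptions 2.1 and 2.2.

*Step 3: masking.* On the event in Step 1, the leading part of $I-E$ that maps $\mathbf X_{<k}$ to $\mathbf Y_{<k}$ has norm at most $n^2R_{k-1}=e^{-\theta}R_k$. Thus
$$R_k|\mathbf X_{<k}^Tf|\ge e^\theta|\mathbf Y_{<k}^Tf|\quad\text{for all }f.$$
Together with Lemma A.5, this shows that under $H_0$, with probability $1-o(1)$, every stretch satisfies
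$$\Omega_k\succeq c_Ke^{vn_k}P\qquad\text{for all }k.\tag{B.4}$$
We always have $\Omega_k\succeq P$. In Step 5 we choose $\epsilon_j$ that are constant on each set from Step 2, equal to 1 elsewhere, and such that (B.4) implies the event $\mathcal G$ of Lemma A.3.

*Step 4: reduction to a known covariance.* Consider the experiment that observes only the matrices $\tilde Y$ of the $M$ stretches. Under $H_0$ they are standard Gaussian. Under $H_1$, the rows of the chosen one have covariances $I\mp\mathcal E^{1/2}\Theta\mathcal E^{1/2}$. This is the law in Lemma A.4, with $z_i=\beta^2\epsilon\epsilon'$ for a pair of sets carrying the values $\epsilon$ and $\epsilon'$.

Under $H_0$, the likelihood ratios of the $M$ stretches are independent with mean one. The divergence between the hypotheses in this experiment therefore satisfies
$$\chi^2\le M^{-1}\Big\{\exp\Big(C\sum\nolimits_i(\ell z_i)^2\Big)-1\Big\}.\tag{B.5}$$

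Any estimator gives a test in this experiment. Apply the map of Lemma A.3 to each $\tilde Y$, and generate the observations between the stretches. Reject if a map fails, or if an estimated changepoint lies within $\ell/4$ of a centre.

If the estimator is always correct with probability at least $1-e$, then both error probabilities of this test are at most $e+o(1)$. Failure causes rejection, so we need (B.4) only under $H_0$. It follows that $e\ge1/2-o(1)$ whenever (B.5) tends to zero. Since $M\ge n^{c_0/2}$, it suffices that $\sum_i(\ell z_i)^2\le c'L$ for a small constant $c'$.

*Step 5: the three cases.*

In case 1 there is no background. Take $\mathbf X=\mathbf Y$, with all background variances and all $\epsilon_j$ equal to 1. Let $N$ be the smallest multiple of $2\ell$ exceeding $2\ell+4p$, so that again $M\ge n^{c_0/2}$. With $r=2\lfloor p/2\rfloor$ and one pair of sets,
$$\ell z_1\le\ell\delta^2/(4r)\le\kappa\sqrt L/\theta\le c\sqrt L .$$

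In case 2, use design (b), with $r=2\lceil1/(2v)\rceil$ and one pair of sets. The condition $\delta^2\le J\ell$ ensures that $\delta^2\le rJ^2$. By (B.4) we may take $\epsilon_j=Ce^{-\theta}$ on the last $r$ coordinates. Then
$$\ell z_1\le C\ell v\delta^2e^{-2\theta}=C\kappa e^{-2\theta}\sqrt L,$$
which is small enough if the constant $c$ in the statement is small.

In case 3, use design (a) with $K=\lceil20/\eta\rceil$. Let $r$ be the smallest even integer that is at least $\max(\rho,1/K)p$. Then $r\le p$.

Split the indices $p-r<j\le p-r/2$ into at most $K$ runs of consecutive integers, each of length at most $p/K$. Pair each run with its image under $j\mapsto2p-r+1-j$. The smallest indices of two paired sets add up to at least $2p-r-p/K$.

If column $j$ belongs to block $k$, then $n_k\ge j-3q-K\ge j-4p/K$. On a set with smallest index $j$ we may therefore take
$$\epsilon=\min\{1,C_Ke^{-v(j-4p/K)}\}.$$
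Since $r\le\rho p+p/K+2$, every pair has $\epsilon\epsilon'\le C_Ke^{-(2-\rho-10/K)\theta}$. Also $\ell\beta^2\le K\ell\delta^2/p\le K\kappa\sqrt L$. Hence
$$\ell z_i\le C_Ke^{-\eta\theta/2}\sqrt L,\tag{B.6}$$
which suffices when $\theta\ge\theta_0(\eta)$.

For the final statement, use a single stretch with $N\ge2n$ and centre $\lfloor n/2\rfloor$, and discard the rows outside the series. Here $\ell=o(p)$, so the centre is interior. Now $M=1$, and (B.5) tends to zero because (B.6) does. ∎

### B.3 The minimum segment length

**Proof of Theorem 4.2.** Every $\ell$ used below is of order $\ell_0$, and $\ell_0\ge cp^{2/3}L^{1/6}$. Hence $\min(p,\ell)/L^2\to\infty$. We apply Proposition B.1 with $c_0/2$ in place of $c_0$.

For part 1, let $\ell=\lceil C'\ell_0\rceil$ with $C'\ge2$. Then
$$e^{2\theta}-1\le(1+\kappa)^{2/C'}-1\le2\kappa/C',$$
so (B.3) holds for large $C'$.

Next let $\ell=\lfloor c'\ell_0\rfloor$ with $c'\le1/2$, so that $\theta\ge\log(1+\kappa)/c'$. If $\log\kappa\ge\theta_0(1/2)$, then $\theta\ge\theta_0(1/2)$ and $\kappa\le e^{\theta/2}$, and case 3 of Proposition B.1 applies with $\eta=1/2$. Otherwise $\kappa\le C\log(1+\kappa)\le Cc'\theta$, and case 1 applies for small $c'$. In both cases $\ell^*>\ell$.

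For part 2, fix $\eta\in(0,1)$. If $\ell=\lceil(2-\rho+\eta)Jp/\log\kappa\rceil$, then $\theta\to\infty$ and $\kappa\ge e^{(2-\rho+\eta)\theta}$. The first condition in (B.3) therefore holds for large $n$. If $\ell=\lfloor(2-\rho-\eta)Jp/\log\kappa\rfloor$, then case 3 of Proposition B.1 applies. Letting $\eta\downarrow0$ proves the claim.

Since $\theta\asymp\log\kappa$, the last statement of the theorem follows from the last statement of the proposition. ∎

**Proof of Theorem 4.3.** The upper bound is the second condition in (B.3). For the lower bound, use case 2 of Proposition B.1 when $\theta\ge\theta_0$. When $\theta<\theta_0$ we have $e^{2\theta}-1\le C\theta$, and case 1 applies. ∎

**Proof of Theorem 4.4.** Fix $\eta\in(0,1/2)$. Constants in this proof may depend on $\eta$.

*Upper bound.* Take $\ell=\lceil(1/2+\eta)p\rceil$, $b=\lfloor\eta p/8\rfloor$ and $u=\ell-2b$. Let $t=\tau$ be an interior change with $\delta_\tau\ge\delta$, and normalise as in Section 3. All three windows lie in the two adjacent segments, whose covariances satisfy $I\pm\Theta\preceq2I$. By (3.1), $\|\Theta\|_F^2\ge c\delta^2$.

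Split $S=S_1+S_2$, where $S_1$ uses the nearest $b$ pairs of the outer window. Then $S_2$ uses between $(1+\eta)p$ and $3p$ vectors. For a small constant $\zeta$, put $\lambda=\zeta\eta p/25$, and let $A^{(k)}=\lambda(S_2+\lambda I)^{-1}$ be computed from the first $k$ coordinates.

We claim that, with probability at least $1-n^{-8}$,
$$\min\nolimits_\pm\operatorname{tr}\{A^{(k)}(I\pm\Theta_k)\}<\zeta p/4\qquad\text{for all }k\le p.\tag{B.7}$$
Indeed, by the Hanson–Wright inequality and a union bound, every leave-one-out form $x_s^TA_s^{(k)}x_s$ whose conditional mean is at least $\zeta p/4$ is itself at least $\zeta p/8$. If (B.7) failed for some $k$, this would apply to all $s$, because $A_s^{(k)}\succeq A^{(k)}$. The identity in (B.2) would then give $\eta p\le24\lambda/\zeta$, which is false.

Let $k$ be the first index with $\operatorname{tr}A^{(k)}\ge\zeta p/2$, and let $k=p$ if there is none. By eigenvalue interlacing the trace increases by at most 1 at each step, so $\operatorname{tr}A^{(k)}\le\zeta p$.

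If such an index exists, then (B.7) gives $|\operatorname{tr}(A^{(k)}\Theta_k)|\ge\zeta p/4$. Since $\|A^{(k)}\|_F\le\sqrt p$, it follows that $\|\Theta_k\|_F^2\ge\zeta^2p/16$. If there is no such index, then $\Theta_k=\Theta$. In either case $\|\Theta_k\|_F^2\ge c\delta^2$.

The index $k$ depends only on the vectors in $S_2$. The vectors in $S_1$ have covariances at most $2I$, and these sum to $2bI$. Step 2 of the proof of Theorem 3.1 therefore applies with $m=p$, and gives $S\succeq\lambda I$. By Lemma A.1 it is likely that $\|S\|\le Cp$. Hence $cI\preceq W\preceq I$ and $\operatorname{tr}(W\Theta_kW\Theta_k)\ge c\delta^2$.

Lemma A.2 now applies with $m=p$ and
$$h=\lceil C(L^2+L/\delta^2+Lp/\delta^4)\rceil=o(p).$$
The selection argument in the proof of Theorem 4.1 shows that $\ell^*\le\ell$ for large $n$.

*Lower bound.* Take $\ell=\lfloor(1/2-\eta)p\rfloor$. Use (A.2) with $K=1$ and $N=n$, where the central rows are the $\ell$ observations on each side of $t=\lfloor n/2\rfloor$. Block 0 has $2\ell$ columns, with variance $\epsilon^2$ outside the central rows. Block 1 has variance 1, and $R_1=1/\epsilon$.

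Under $H_0$ the central rows are standard Gaussian, and the only changes are at $t\pm\ell$. Under $H_1$ their covariances are $I\mp\Theta$, where $\Theta$ equals $\tanh(J_0/2)I$ on block 1 and zero elsewhere. This creates an interior change at $t$ with squared size $(p-2\ell)J_0^2\ge\delta^2$.

Under $H_0$, write $\mathbf Y_0=PG+\epsilon(I-P)G$ with $G$ standard Gaussian. The central rows of $G$ form a square matrix, whose smallest singular value $s_*$ is positive almost surely. For all $f$,
$$s_*|Pf|\le|\mathbf Y_0^Tf|+\epsilon\|G\||f|\le\epsilon(1+\|G\|)(f^T\Omega_1f)^{1/2}.$$

Keep $n$ fixed and let $\epsilon\downarrow0$. Then $\Omega_1\succeq\epsilon^{-1}P$ with probability tending to one. Apply Lemma A.3 with $\epsilon_j=\epsilon$ on block 1 and $\epsilon_j=1$ on block 0. Under $H_1$ the rows of $\tilde Y$ have covariances $I\mp\epsilon\Theta$, so the total variation distance between the two laws of $\tilde Y$ tends to zero.

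As in Step 4 of Proposition B.1, no estimator is correct with probability above $1/2$ in the worst case. Hence $\ell^*>\ell$, and letting $\eta\downarrow0$ completes the proof. ∎
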